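# Sharp Rates for Learning Energy and Alignment Kernels Separately in Second-Order Interacting Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many collective behaviors are modeled by second-order systems of agents with multivariable energy and alignment kernels. Miller, Tang, Zhong and Maggioni showed that, under a coercivity condition, a weighted sum of these kernels can be learned from $M$ trajectories with squared error $(\log M/M)^{2s/(2s+D)}$, where $s$ is the smoothness and $D$ the number of variables. We prove that each kernel can be learned separately, without assuming coercivity, on compact subsets of the explored region. With $L$ observation times and $D\ge2$, the squared error is $(ML)^{-2s/D}+M^{-2s/(D-1)}$. The second term is a lower bound for every $L$, so dense sampling in time removes exactly one variable. The bound is also sharp for $L=1$, and for every $L$ in a class of heterogeneous systems. For reciprocal interactions, each kernel is learned at the rate set by its own smoothness and number of variables. Without reciprocity the most complex kernel can act as noise on the others, and we find the resulting minimax exponent for one agent driven by a swarm and observed once.

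## 1. Introduction

Flocks, swarms, planetary systems and coupled oscillators are modeled by agents that act on one another in pairs. In second-order models the force has two parts. An energy kernel acts along the difference of positions, and an alignment kernel acts along the difference of velocities. In the simplest case,
$$\ddot x_i=\frac1N\sum_{j\ne i}\Big[\phi^E(z^E_{ij})(x_j-x_i)+\phi^A(z^A_{ij})(\dot x_j-\dot x_i)\Big],$$
where $z^E_{ij},z^A_{ij}$ are known features of the pair, such as distance, relative speed or viewing angle. The task is to recover the kernels from $M$ independent trajectories, each observed at $L$ times.

Miller, Tang, Zhong and Maggioni [1] built a learning theory for a heterogeneous version of this model. For kernels of smoothness $s$, their main theorem assumes a coercivity condition and gives
$$\mathbb E\|\hat\phi^{EA}-\phi^{EA}\|^2_{L^2(\boldsymbol\rho_T^{EA,L})}\le C\Big(\frac{\log M}{M}\Big)^{\frac{2s}{2s+|\mathcal V|}}.\tag{1.1}$$
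Here $|\mathcal V|$ counts the distinct variables of all the kernels. The norm sees only the combination $\phi^E\,|x_j-x_i|+\phi^A\,|\dot x_j-\dot x_i|$. Their paper leaves open whether the two kernels can be learned separately, and how the error depends on $L$.

Our first result addresses both questions, with the same data. Suppose the initial law has a density bounded below on some open set, and the kernels have $D\ge2$ variables. Under a geometric condition that is automatic in dimension $d\ge3$, each energy or alignment kernel $\phi_a$ can be estimated with
$$\mathbb E\|\hat\phi_a-\phi_a\|^2_{L^2(\Omega)}\le C\Big[(ML)^{-\frac{2s}{D}}+M^{-\frac{2s}{D-1}}\Big].\tag{1.2}$$
Here $\Omega$ is any compact subset of the explored region. We prove matching lower bounds for $L=1$ and for $L\ge M^{1/(D-1)}$. For intermediate $L$ we prove one for a class of heterogeneous systems only.

Our second result concerns kernels with different smoothness $s_a$ and numbers of variables $D_a$. In reciprocal systems each kernel satisfies (1.2) with its own $s_a$ and $D_a$. This fails in general. For one agent driven by a large swarm, with $L=1$, the minimax squared error is
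$$M^{-(1+2\gamma)\frac{2s_a}{2s_a+D_a}},\qquad \gamma=\min_b\frac{s_b}{D_b},\tag{1.3}$$
where $b$ runs over the kernels accelerating that agent.

Sections 2 and 3 set up the model and the inference problem. Section 4 proves identifiability, Section 5 gives the rates, and Section 6 treats examples. The lower bounds and a complementary global bound are proved in the appendices.

### 1.1 Comparison with existing work

The bound (1.1) extends the first-order theory of [2, 3]. Wang, Seroussi and Lu [4] removed the logarithm and proved optimality for one radial kernel in a static model with noise. They derive coercivity from conditional independence and use the matrix Chernoff inequality, and we use both ideas.

For radial kernels and one type of agent, the computation in [1, Appendix C] separates energy from alignment at $L=1$, with Gaussian positions independent of the velocities. Feng, Kulick and Tang study well-posedness for two radial kernels in [5], and list coercivity for general multispecies systems as open in [6]. Our inequality allows several types and general features, but is local.

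The rate $M^{-2s/D}$ is known for exact point values of a single function [7, 8]. The role of gaps between trajectories is known from the "snake model" for a general vector field [9, 10]. In our problem each observation mixes several kernels at several points, so these results do not apply directly. In additive regression with noise, each component can be estimated as if the others were known [11]. Formula (1.3) shows that this can fail for exact data.

Our estimator combines multilevel Monte Carlo approximation [12], randomized Kaczmarz steps [13], and the nested domains of interior finite element estimates [14]. The upper bound in (1.3) uses the classical Monte Carlo device of subtracting an approximation before averaging.

## 2. Model description

We use the model of [1]. There are $N\ge2$ agents in $\mathbb R^d$, $d\ge2$, divided into types $C_1,\dots,C_K$ of sizes $N_1,\dots,N_K$. Agent $i$ has type $k_i$, mass $m_i>0$ and state $y_i=(x_i,v_i,\xi_i)$. The scalar $\xi_i$ may be absent. Write $Y=(y_1,\dots,y_N)\in\mathbb R^n$ and $x_{ij}=x_j-x_i$, and define $v_{ij},\xi_{ij}$ likewise. The dynamics are
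$$\dot x_i=v_i,\qquad m_i\dot v_i=F(y_i)+f_i(\phi),\qquad \dot\xi_i=F^\xi(y_i)+f_i^\xi(\phi).\tag{2.1}$$
For any family of kernels $\varphi$,
$$f_i(\varphi)=\sum_{j\ne i}\frac{g_{ij}}{N_{k_j}},\qquad g_{ij}=\varphi^E_{k_ik_j}\big(z^E_{k_ik_j}(y_i,y_j)\big)x_{ij}+\varphi^A_{k_ik_j}\big(z^A_{k_ik_j}(y_i,y_j)\big)v_{ij}.$$
The term $f_i^\xi(\varphi)$ is the same sum with $g_{ij}=\varphi^\xi_{k_ik_j}(z^\xi_{k_ik_j}(y_i,y_j))\,\xi_{ij}$. Everything except the kernels is known, and $F,F^\xi$ are Lipschitz.

We index kernels by $a=(*,k,k')$ with $*\in\{E,A,\xi\}$. The *pairs of $a$* are the $(i,j)\in C_k\times C_{k'}$ with $i\ne j$. Indices without pairs are omitted. Each feature map $z_a(y,y')\in\mathbb R^{D_a}$ is locally Lipschitz, and its first coordinate is $r=|x'-x|$.

Fix $s_a\ge1$ and $S_0>0$, and let
$$\mathcal K=\{\phi:\ \|\phi_a\|_{C^{s_a}(\mathbb R^{D_a})}\le S_0\text{ for all }a\}.$$
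The $C^s$ norm controls the derivatives of order less than $s$, and the Hölder seminorm of exponent $s-\lceil s\rceil+1$ of the highest ones. Thus $s=1$ means bounded and Lipschitz.

Write (2.1) as $\dot Y=\mathbf F_\phi(Y)$. Uniformly over $\mathcal K$, the field $\mathbf F_\phi$ has linear growth and is Lipschitz on bounded sets. Solutions are therefore global and unique.

## 3. Inference problem and learning approach

### 3.1 Problem setting

As in [1], the data are the exact values
$$\{Y^{(m)}(t_l),\ \dot Y^{(m)}(t_l)\}_{m\le M,\ l\le L},$$
where the $Y^{(m)}(0)$ are independent with law $\mu$. The times $0=t_1<\dots<t_L=T$ are equally spaced. If $L=1$, only time $0$ is observed. We take $M\ge3$.

A *least squares estimator* is a measurable minimizer of $\sum_{m,l}|\dot Y^{(m)}(t_l)-\mathbf F_\varphi(Y^{(m)}(t_l))|^2$ over $\varphi\in\mathcal K$. The minimum is zero, so the weights used in [1] do not affect it.

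**Assumption 1.** There are an open set $G\subset\mathbb R^n$ and $p_0>0$ such that $\mu\ge p_0\,\mathrm{Leb}$ on $G$.

Two states $y,y'$ are in *general position* if:

- the vectors $x'-x$ and $v'-v$ are linearly independent and not orthogonal;
- every feature map is a $C^1$ submersion near $(y,y')$ and near $(y',y)$.

A configuration is *regular* if its states are pairwise in general position. We also use three structural terms.

- The setting is *homogeneous* if $K=1$, $G=W^N$, and each $y\in W$ is in general position with a dense set of states.
- It is *reciprocal* if it is homogeneous and $z^E,z^A$ are symmetric in $(y,y')$.
- The features are *isotropic* if they are unchanged when $x'-x$ and $v'-v$ are rotated together, with $y$ and $\xi'$ fixed.

**Assumption 2** (on the kernel $a$ to be learned). One of the following holds.

1. $a$ is an energy or alignment kernel, and either $d\ge3$ or the features are isotropic.
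2. $a$ is a $\xi$-kernel, and the features of the $\xi$-kernels do not depend on $\xi'$.
3. The setting is homogeneous.

Some condition is needed in the plane. Take $N=K=3$, $L=1$, $\mu$ concentrated near a regular configuration, and features that locally determine $(x_{ij},v_{ij})$. A small constant vector can then be added to $g_{12}$ and subtracted from $g_{13}$ without changing the data.

### 3.2 Learning performance

The *explored region* $\mathcal O_a$ is the set of values $z_a(y_i,y_j)$, where $Y\in G$ is regular and $(i,j)$ is a pair of $a$. For a $\xi$-kernel we also require $\xi_i\ne\xi_j$. This set is open. Fix a compact $\Omega\subset\mathcal O_a$ with nonempty interior, and put
$$\mathcal R_a(M,L)=\inf_{\hat\phi_a}\sup_{\phi\in\mathcal K}\mathbb E\int_\Omega(\hat\phi_a-\phi_a)^2\,dz.$$

Let $\mathcal B_a$ be the set of kernels occurring in the same equation of (2.1) as $a$. In the reciprocal setting put $\mathcal B_a=\{a\}$ instead. Let $D_b^-=D_b-1$ if $D_b\ge2$. If $D_b=1$, let $D_b^-$ be any fixed number in $(0,1]$. Define
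$$h_b=\max\big\{(ML)^{-1/D_b},\ M^{-1/D_b^-}\big\},\qquad \varepsilon_a(M,L)=\max_{b\in\mathcal B_a}h_b^{s_b}.$$
Constants $c,C>0$ may depend on all the fixed objects above, including $N$. They never depend on $M$, $L$ or $\phi\in\mathcal K$.

## 4. Identifiability of kernels from data

We isolate a part of the force field that controls each of its kernels on a small region.

A *probe* for $a$ at $\zeta\in\mathcal O_a$ consists of finitely many regular configurations in $G$, called centers, and an expression
$$\mathcal S\varphi(Y)=\sum_{(b,i,j)\in I}\varphi_b(z_b(y_i,y_j))\,w_{bij}(Y).$$
Here $b\in\mathcal B_a$, $(i,j)$ is a pair of $b$, and the $w_{bij}$ are vector-valued polynomials. We require that $\mathcal S\varphi(Y)$ be a known function of $(Y,\mathbf F_\varphi(Y))$. We also require that $\zeta=z_a(y_i,y_j)$ for some center and some $(a,i,j)\in I$.

Let $U_\varrho$ be the union of the open cubes of half-side $\varrho$ about the centers, and set
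$$\mathcal Q_\varrho(\varphi)=\int_{U_\varrho}|\mathcal S\varphi|^2\,dY,\qquad Z_b(\varrho)=\{z_b(y_i,y_j):Y\in U_\varrho,\ (b,i,j)\in I\}.$$
Let $Z_b(\varrho,\delta)$ be the $\delta$-neighborhood of $Z_b(\varrho)$ in the maximum norm. We take $\bar\varrho$ so small that the closed cubes of half-side $2\bar\varrho$ are disjoint, lie in $G$, and contain only regular configurations.

**Theorem 3 (Local coercivity).** *Under Assumption 2, every $\zeta\in\mathcal O_a$ has a probe and constants $\bar\varrho,\kappa,C>0$ such that*
$$\sum_{b\in\mathcal B_a}\int_{Z_b(\varrho,\kappa\eta)}\varphi_b^2\,dz\le C\eta^{-n}\mathcal Q_{\varrho+\eta}(\varphi)\tag{4.1}$$
*for all bounded measurable $\varphi$ and all $\varrho,\eta>0$ with $\bar\varrho/2\le\varrho+\eta\le\bar\varrho$.*

**Proof.** Steps 1–3 construct, for every sufficiently small $\bar\varrho$, a probe with
$$\sum_{(b,i,j)\in I}\int_{U_\varrho}\varphi_b(z_b(y_i,y_j))^2\,dY\le C\mathcal Q_\varrho(\varphi),\qquad \bar\varrho/2\le\varrho\le\bar\varrho.\tag{4.2}$$
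Step 3 treats energy and alignment kernels in the reciprocal setting. Steps 1 and 2 treat all other cases. By general position and compactness,
$$|\lambda x_{ij}+\lambda'v_{ij}|^2\ge c(\lambda^2+\lambda'^2)\quad\text{on }U_{2\bar\varrho}.\tag{4.3}$$

*Step 1: cases 1 and 2 of Assumption 2.* Take one center with $z_a(y_i,y_{j})=\zeta$ for a pair of $a$. Then $U_\varrho=B_1\times\dots\times B_N$. Let $\mathbb E_j$ denote the average over $y_j\in B_j$.

In case 1 take $\mathcal S=f_i$. For each $j\ne i$ we construct a matrix function $H_j(y_i,y_j)$, independent of $\varphi$ and bounded uniformly in $\varrho$, such that
$$\mathbb E_jH_j=\mathrm{Id},\qquad \mathbb E_j[H_jg_{ij}]=0\quad\text{for every }\varphi.\tag{4.4}$$

If $d\ge3$, let $\Pi$ be the orthogonal projection onto $\{x_{ij},v_{ij}\}^\perp$. For $e\ne0$, the polynomial $e\wedge x_{ij}\wedge v_{ij}$ in $y_j$ is not identically zero. Hence $\mathbb E_j\Pi$ is positive definite, uniformly in $(y_i,\varrho)$ by compactness. Take $H_j=(\mathbb E_j\Pi)^{-1}\Pi$.

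If $d=2$, let $B_j'$ be the concentric cube of half-side $\bar\varrho/4$. For a rotation $O\ne\mathrm{Id}$, put $\mathsf Oy_j=(x_i+Ox_{ij},v_i+Ov_{ij},\xi_j)$. Choose $O$ so close to the identity that $\mathsf OB_j'\subset B_j$ for all $y_i$ and $\varrho$. The map $\mathsf O$ preserves volume, and by isotropy it sends $g_{ij}$ to $Og_{ij}$. So (4.4) holds with
$$H_j=\frac{|B_j|}{|B_j'|}(\mathrm{Id}-O)^{-1}\big(\mathbf 1_{\mathsf OB_j'}\mathrm{Id}-\mathbf 1_{B_j'}O\big).$$

By (4.4), the mean $\bar g=\mathbb E_jg_{ij}$ equals $\mathbb E_j[H_j(\bar g-g_{ij})]$. Therefore
$$\mathbb E_j|g_{ij}|^2\le C\,\mathbb E_j|g_{ij}-\bar g|^2.$$
Given $y_i$, the terms of $f_i$ are independent under the uniform law on $U_\varrho$. The second moment of $f_i$ is thus at least the sum of their variances. Together with (4.3), this proves (4.2).

In case 2 take $\mathcal S=f_i^\xi$. Conditioning on $(x_j,v_j)$ shows that the variance of $g_{ij}$ given $y_i$ is at least $(\varrho^2/3)\,\mathbb E_j\varphi_b(z_b)^2$. Adding variances again gives (4.2).

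*Step 2: the homogeneous setting.* Choose $y^1,\dots,y^{N+2}\in W$, pairwise in general position, with $z_a(y^1,y^2)=\zeta$. For a $\xi$-kernel choose them with distinct $\xi$-coordinates. This is possible because finite intersections of dense open sets are dense. The centers are all $N$-tuples $(y^{\sigma(1)},\dots,y^{\sigma(N)})$ with $\sigma$ injective. Take $\mathcal S=f_1$ or $f_1^\xi$.

Let $u_\alpha$ vary in the cube of half-side $\varrho$ about $y^\alpha$. Write $g_{\alpha\beta}$ for the pair term evaluated at $(u_\alpha,u_\beta)$, and $u_\sigma$ for the configuration selected by $\sigma$. Then
$$N\mathcal S\varphi(u_\sigma)=\sum_{j\ge2}g_{\sigma(1)\sigma(j)}.$$
The linear map from arrays $(g_{\alpha\beta})$ to these sums is injective. Indeed, if all sums vanish, replacing one index shows that $g_{\alpha\beta}$ does not depend on $\beta$, and then it is zero. Consequently
$$\sum_{\alpha\ne\beta}|g_{\alpha\beta}|^2\le C\sum_\sigma|\mathcal S\varphi(u_\sigma)|^2.\tag{4.5}$$
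Integrate over $u_1,\dots,u_{N+2}$. By (4.3), or by the separation of the $\xi$-coordinates, we obtain (4.2).

*Step 3: the reciprocal setting.* Now $g_{ji}=-g_{ij}$, so
$$-N\sum_ix_i\wedge f_i(\varphi)=\sum_{i<j}\varphi^A(z^A(y_i,y_j))\,x_{ij}\wedge v_{ij},$$
$$N\sum_iv_i\wedge f_i(\varphi)=\sum_{i<j}\varphi^E(z^E(y_i,y_j))\,x_{ij}\wedge v_{ij}.$$
The first identity expresses the total torque, to which central forces do not contribute. Each right side involves one kernel. Let $\mathcal S$ be the one involving $a$, and use the centers of Step 2.

Let $G_{\alpha\beta}=G_{\beta\alpha}$ be its summand at $(u_\alpha,u_\beta)$. Then $\mathcal S\varphi(u_\sigma)$ is the sum of $G_{\alpha\beta}$ over the pairs in an $N$-subset of $\{1,\dots,N+2\}$. These sums determine the array. This is a case of Gottlieb's theorem [15], which we check directly.

Suppose all the sums vanish. Adding them gives $\sum_{\alpha<\beta}G_{\alpha\beta}=0$. Put $d_\alpha=\sum_{\beta\ne\alpha}G_{\alpha\beta}$, so that $\sum_\alpha d_\alpha=0$. The subset omitting $\alpha$ and $\beta$ gives $G_{\alpha\beta}=d_\alpha+d_\beta$. Summing over $\beta\neq\alpha$ gives $d_\alpha=Nd_\alpha$, so the array is zero.

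Thus (4.5) holds with $G_{\alpha\beta}$ in place of $g_{\alpha\beta}$. Since $|x_{ij}\wedge v_{ij}|\ge c$, integration gives (4.2).

*Step 4: passage to Lebesgue measure.* Near each center, complete the submersion $Y\mapsto z_b(y_i,y_j)$ to a $C^1$ diffeomorphism $\Psi$. For small $\bar\varrho$ it is bi-Lipschitz on the cube of half-side $2\bar\varrho$. So there is $\kappa>0$ such that $\Psi$ maps the cube of half-side $\eta$ about any $Y\in U_\varrho$ onto a set containing the cube of half-side $2\kappa\eta$ about $\Psi(Y)$.

By change of variables and Fubini's theorem, the image of Lebesgue measure on $U_{\varrho+\eta}$ under $z_b(y_i,y_j)$ has density at least $c\eta^n$ within distance $\kappa\eta$ of the image of $U_\varrho$. Now (4.2) at radius $\varrho+\eta$ gives (4.1). ∎

## 5. Optimal convergence rate of estimators

### 5.1 Hypothesis spaces and concentration

Fix a probe from Theorem 3. For $\epsilon\in(0,1]$, let $\mathsf h_b$ be the power of two in $(\epsilon^{1/s_b}/2,\epsilon^{1/s_b}]$. The *cells* of kernel $b$ are the dyadic cubes of side $\mathsf h_b$ that meet $Z_b(\varrho)$.

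Let $V(\epsilon,\varrho)$ consist of the families $(\psi_b)_{b\in\mathcal B_a}$ that are polynomials of degree less than $s_b$ on each cell and vanish elsewhere. Give it the norm $\|\psi\|^2=\sum_b\int\psi_b^2$, and let $P$ be the orthogonal projection onto it. Taylor's theorem and scaling give, on every cell $Q$,
$$\sup_Q|\varphi_b-(P\varphi)_b|\le C\epsilon\quad(\varphi\in2\mathcal K),\qquad \sup_Q\psi_b^2\le C\mathsf h_b^{-D_b}\int_Q\psi_b^2.\tag{5.1}$$

For a time $\tau>0$, trajectory $m$ defines the linear map
$$S_m\varphi=L^{-1/2}\Big(\mathbf 1\{t_l\le\tau,\ Y^{(m)}(t_l)\in U_\varrho\}\,\mathcal S\varphi(Y^{(m)}(t_l))\Big)_{l\le L}.$$
Both $S_m$ and the vector $S_m\phi$ can be computed from the data.

**Lemma 4.** *Under Assumption 1, there are $\tau>0$ and $C_0\ge1$ such that, for all $\varrho\le\bar\varrho$:*

1. *$\mathbb E|S_m\varphi|^2\ge c\,\mathcal Q_\varrho(\varphi)$ for every bounded measurable $\varphi$.*
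2. *$|S_m\psi|^2\le\Lambda(\epsilon)\|\psi\|^2$ for every $\psi\in V(\epsilon,\varrho)$, where*
$$\Lambda(\epsilon)=C_0\sum_{b\in\mathcal B_a}\big(\epsilon^{-D_b^-/s_b}+L^{-1}\epsilon^{-D_b/s_b}\big).$$

**Proof.** Choose $\tau\le T$ so that any solution starting in $U_{\bar\varrho}$ moves less than $\bar\varrho$ in time $\tau$, forward or backward. This is possible uniformly over $\mathcal K$.

Let $\Phi_t$ be the flow, $t\le\tau$, and let $A$ be a Borel subset of one cube of $U_{\bar\varrho}$. Then $\Phi_{-t}A\subset G$. By Grönwall's inequality, $\Phi_t$ is uniformly Lipschitz on this set. Hence
$$\mathbb P(Y(t)\in A)\ge p_0|\Phi_{-t}A|\ge c|A|.$$
At least $\tau L/(2T)$ observation times lie in $[0,\tau]$. This proves the first claim.

A trajectory that visits $U_\varrho$ during $[0,\tau]$ stays in one cube of $U_{2\bar\varrho}$ throughout that interval. On this cube,
$$\frac{d}{dt}|x_{ij}|=\frac{x_{ij}\cdot v_{ij}}{|x_{ij}|}$$
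has constant sign and is bounded away from zero. Since the system is of second order, this derivative does not involve the kernels.

The distance is a coordinate of every feature map. So $z_b(y_i,y_j)$ lies in a given cell for at most $1+CL\mathsf h_b$ of these observation times. Therefore
$$|S_m\psi|^2\le C\sum_b(\mathsf h_b+L^{-1})\sum_Q\sup_Q\psi_b^2,$$
and (5.1) gives the second claim. ∎

**Lemma 5.** *Let $A_1,\dots,A_M$ be i.i.d. positive semidefinite operators on a finite-dimensional Hilbert space $V$, with mean $A$ and norm at most $\Lambda$. For $u>0$, with probability at least $1-e^{-u}\dim V$,*
$$A\preceq\frac2M\sum_mA_m+\frac{16\Lambda u}{M}\,\mathrm{Id}.$$

**Proof.** We use the matrix Chernoff inequality [16, Theorem 1.1]. For independent positive semidefinite $X_m$ with mean $\mathrm{Id}$ and norm at most $R$, it gives
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_m X_m\Big)\le M/2\Big)\le e^{-M/(8R)}\dim V.$$
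Put $\lambda=16\Lambda u/M$. If $\lambda\ge\Lambda$, the lemma is trivial. Otherwise take $X_m=(A+\lambda)^{-1/2}(A_m+\lambda)(A+\lambda)^{-1/2}$ and $R=2\Lambda/\lambda$. ∎

### 5.2 Rate of convergence

**Theorem 6 (Rate of convergence).** *Let Assumptions 1 and 2 hold.*

*(a) For all $M$ and $L$,*
$$\mathcal R_a(M,L)\le C\,\varepsilon_a(M,L)^2.$$
*The estimator depends on $\mu$ only through $G$ and $p_0$.*

*(b) Every least squares estimator satisfies*
$$\sup_{\phi\in\mathcal K}\mathbb E\|\hat\phi_a-\phi_a\|^2_{L^2(\Omega)}\le C\,\varepsilon_a(M/\log M,L)^2.$$

*(c) $\mathcal R_a(M,1)\ge cM^{-2s_a/D_a}$.*

*(d) Let $D_a\ge2$. Suppose that $\mu$ has compact support, or that $z_a$ is Lipschitz and $\mu$ has a finite first moment. Then, for every $L$,*
$$\mathcal R_a(M,L)\ge cM^{-2s_a/(D_a-1)}.$$
*The same holds if the trajectories are observed on all of $[0,T]$.*

*(e) Let $F=F^\xi=0$, and let $a=(*,k,k')$ with $*\in\{E,A\}$ and $N_k=N_{k'}=1$. Put $a'=(*,k',k)$. Suppose that $s_{a'}=s_a$, and that $z_a(y,y')=z_{a'}(y',y)$ is a function of $y'-y$. Then, for every $L$,*
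$$\mathcal R_a(M,L)\ge c(ML)^{-2s_a/D_a}.$$

**Proof.** Parts (c)–(e) are proved in Appendix A. For (a) and (b), it suffices to bound the error on a fixed neighborhood of each $\zeta\in\Omega$. Finitely many such neighborhoods cover $\Omega$, and the local estimators can be patched together. By (4.1) with $\varrho=\eta=\bar\varrho/4$, it is then enough to bound $\mathbb E\,\mathcal Q_{\bar\varrho/2}(\hat\phi-\phi)$.

*Choice of scales.* Cells near the boundary of $Z_b(\varrho)$ may be visited rarely. We therefore shrink the domain slightly each time the mesh is refined.

Given $\epsilon_0>0$, put $\epsilon_q=2^q\epsilon_0$. Let $J$ be the first $q\ge0$ with $\epsilon_q>\epsilon_*$. With $\bar s=\max_bs_b$, set, for $q<J$,
$$\varrho_0=\frac{\bar\varrho}2,\qquad \varrho_{q+1}=\varrho_q+\eta_q,\qquad \eta_q=\frac{\bar\varrho}{8(q+1)^2}+\frac{\epsilon_q^{1/\bar s}}{\kappa}.$$
Fix $\epsilon_*\le1$ so small that $\varrho_J\le\bar\varrho$ for every $\epsilon_0$.

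Write $V_q=V(\epsilon_q,\varrho_q)$ and $\Lambda_q=\Lambda(\epsilon_q)$, and let $P_q$ project onto $V_q$. At level $q$, the maps $S_m$ use the radius $\varrho_q$. The cells of $V_q$ lie in $Z_b(\varrho_q,\kappa\eta_q)$, so (4.1) gives
$$\|P_q\varphi\|^2\le C(q+1)^{2n}\mathcal Q_{\varrho_{q+1}}(\varphi).\tag{5.2}$$
With $\beta_0=\min_bD_b^-/s_b>0$, the definitions also give
$$\Lambda\big(t\,\varepsilon_a(M',L)\big)\le Ct^{-\beta_0}M'\qquad(t,M'\ge1).\tag{5.3}$$

In both parts we will find numbers $E_q$ with
$$E_J\le C,\qquad E_q\le C\epsilon_q^2+\tfrac18E_{q+1}\quad(q<J).\tag{5.4}$$
Since $\epsilon_J>\epsilon_*$, this implies $E_0\le C\sum_{q\le J}8^{-q}\epsilon_q^2\le C\epsilon_0^2$.

*Part (a).* Take $\epsilon_0=A_0\,\varepsilon_a(M,L)$. Assign to each level $q<J$ its own batch of
$$M_q=\lceil C_1(q+1)^{2n}\Lambda_q\rceil$$
trajectories, with $C_1\ge1$ chosen below. By (5.3), $\sum_qM_q\le CC_1A_0^{-\beta_0}M$. This is at most $M$ if $A_0$ is large in terms of $C_1$.

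Start with $\hat\phi^J=0$ and proceed from coarse to fine. At level $q$, set $\psi_0=P_q\hat\phi^{q+1}$ and run through the batch with
$$\psi_m=\psi_{m-1}-\Lambda_q^{-1}S_m^*(S_m\psi_{m-1}-S_m\phi).$$
Here $S_m^*$ is the adjoint of the restriction of $S_m$ to $V_q$. Let $\hat\phi^q$ be the average of $\psi_0,\dots,\psi_{M_q-1}$. The estimator is $\hat\phi^0$.

Put $\Delta_m=\psi_m-P_q\phi$, $e_m=S_m(\psi_{m-1}-\phi)$ and $e_m'=S_m(P_q\phi-\phi)$. Then $S_m\Delta_{m-1}=e_m-e'_m$, and $|e'_m|\le C\epsilon_q$ by (5.1). Lemma 4(2) yields
$$\|\Delta_m\|^2\le\|\Delta_{m-1}\|^2-\frac{2\langle e_m-e_m',e_m\rangle}{\Lambda_q}+\frac{|e_m|^2}{\Lambda_q}\le\|\Delta_{m-1}\|^2-\frac{|e_m|^2}{2\Lambda_q}+\frac{2|e_m'|^2}{\Lambda_q}.$$

Trajectory $m$ is independent of $\psi_{m-1}$. So Lemma 4(1) gives $\mathbb E|e_m|^2\ge c\,\mathbb E\mathcal Q_{\varrho_q}(\psi_{m-1}-\phi)$. Sum over $m$, then use the convexity of $\mathcal Q_{\varrho_q}$ and (5.2). For $E_q=\mathbb E\mathcal Q_{\varrho_q}(\hat\phi^q-\phi)$ we get
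$$E_q\le C\epsilon_q^2+\frac{C\Lambda_q}{M_q}\mathbb E\|\Delta_0\|^2\le C\epsilon_q^2+\frac{C}{C_1}E_{q+1}.$$
For large $C_1$ this is (5.4), which proves (a).

*Part (b).* Take $\epsilon_0=A_0\,\varepsilon_a(M/\log M,L)$ with $A_0\ge1$. Since $\epsilon_0\ge M^{-s_a/D_a^-}$, we have $\sum_q\dim V_q\le CM^C$, uniformly in $L$ and $A_0$.

Apply Lemma 5 to $S_m^*S_m$ on each $V_q$, using all $M$ trajectories and $u=u_0\log M$. For a large constant $u_0$, all its conclusions hold outside an event of probability at most $C\epsilon_0^2$. On that exceptional event the error is bounded, because $\hat\phi\in\mathcal K$.

The difference $\varphi=\hat\phi-\phi$ lies in $2\mathcal K$, and $S_m\varphi=0$ for every $m$. Hence $|S_mP_q\varphi|\le C\epsilon_q$. Outside the exceptional event, Lemmas 4 and 5 together with (5.1)–(5.3) give
$$\mathcal Q_{\varrho_q}(\varphi)\le C\epsilon_q^2+\frac{C\Lambda_qu}{M}\|P_q\varphi\|^2\le C\epsilon_q^2+\frac{Cu_0(q+1)^{2n}}{(2^qA_0)^{\beta_0}}\,\mathcal Q_{\varrho_{q+1}}(\varphi).$$
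For large $A_0$, this is (5.4) with $E_q=\mathcal Q_{\varrho_q}(\varphi)$. ∎

**Comments.** Suppose all kernels have smoothness $s$ and $D\ge2$ variables, and $\mu$ has compact support. Then (1.2) is the exact minimax rate for $L=1$, for $L\ge M^{1/(D-1)}$, and for all $L$ in the situation of (e). In the reciprocal setting, the first two statements hold for each kernel with its own $s_a$ and $D_a\ge2$.

If $x_{ij}\cdot v_{ij}$ is one of the variables of $\phi_a$, then $\mathcal O_a$ omits the hyperplane on which it vanishes. Non-orthogonality was used only in Lemma 4(2), and is not needed there when $L=1$. So part (a) holds across this hyperplane with $\varepsilon_a(M,1)$.

Theorem 6 uses different hypotheses and a different norm from (1.1). The exponent also improves if those of [1] are kept. The following complement is in the spirit of the optimistic rates of [17], and is proved in Appendix B.

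**Proposition 7.** *Let $\mu$ be arbitrary, with relative velocities bounded along trajectories. Let $\mathcal H$ consist of the families of energy and alignment kernels that obey the bounds defining $\mathcal K$ and vanish outside fixed bounded boxes. Suppose $\phi^{EA}\in\mathcal H$, and assume the coercivity condition of [1]:*
$$c_{\mathcal H}\|\varphi\|^2_{L^2(\boldsymbol\rho_T^{EA,L})}\le\mathcal Q(\varphi):=\frac1L\sum_l\mathbb E\sum_i\frac{|f_i(\varphi)(Y(t_l))|^2}{N_{k_i}},\qquad\varphi\in\mathcal H.$$
*Let $\gamma_0=\min_b s_b/D_b$ over these kernels. Then least squares over $\mathcal H$ satisfies*
$$\mathbb E\|\hat\phi^{EA}-\phi^{EA}\|^2_{L^2(\boldsymbol\rho_T^{EA,L})}\le\frac{C}{c_{\mathcal H}}(\log M)^3M^{-\min\{1,2\gamma_0\}}.$$

### 5.3 Kernels of unequal complexity

Without reciprocity, Theorem 6(a) assigns to every kernel the rate of the hardest one in its equation. The easier kernels can be learned faster than this, but not always at their own rate.

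**Theorem 8.** *Let Assumption 1 and case 1 of Assumption 2 hold in a non-reciprocal setting. Suppose $\mu$ has a known density $p$, and put $\gamma=\min_{b\in\mathcal B_a}s_b/D_b$.*

*(a) For every $L$,*
$$\mathcal R_a(M,L)\le CM^{-(1+2\gamma)\frac{2s_a}{2s_a+D_a}}.$$

*(b) Let $b=(*,k,k')$ attain the minimum, and suppose that:*

- *$C_k=\{1\}$ and $N_{k'}\ge4d^2(s_b+2)+d$;*
- *the initial states are independent, with bounded and compactly supported densities;*
- *for $j\in C_{k'}$, the conditional density of $z_b(y_1,y_j)$ given $y_1$ is uniformly bounded.*

*Then*
$$\mathcal R_a(M,1)\ge cM^{-(1+2\gamma)\frac{2s_a}{2s_a+D_a}}.$$

**Proof.** Part (b) is proved in Appendix A.

For (a), use the probe of Step 1 of Theorem 3 at $\zeta=z_a(y_i,y_j)$, and put $U=U_{\bar\varrho/2}$. Apply the construction of Theorem 6(a) to half of the trajectories, at time $0$ only. It gives $\tilde\phi$ with $\mathbb E\mathcal Q_{\bar\varrho/2}(\tilde\phi-\phi)\le CM^{-2\gamma}$.

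Let $\varpi$ be the density of the image of Lebesgue measure on $U$ under $z=z_a(y_i,y_j)$. By Step 4 of Theorem 3, $\varpi\ge c$ on a cube $Z'$ centered at $\zeta$. Divide $Z'$ into equal cubes of side $h$. Let $(\psi_\alpha)$ be an orthonormal basis of the piecewise polynomials of degree less than $s_a$, extended by zero. Then $\sum_\alpha\psi_\alpha^2\le Ch^{-D_a}$.

Take the basis of $\mathrm{span}\{x_{ij},v_{ij}\}$ dual to $(x_{ij},v_{ij})$, and let $\mathbf n$ be its member with $\mathbf n\cdot g_{ij}=\varphi_a(z)$. It is bounded by (4.3). Define
$$\Gamma^0_\alpha=\frac{\psi_\alpha(z)}{\varpi(z)}\,\mathbf n,\qquad \Gamma_\alpha=N_{k_j}\big(\Gamma_\alpha^0-H_j^{\top}\mathbb E_j\Gamma^0_\alpha\big).$$
By (4.4), $\mathbb E_j\Gamma_\alpha=0$. So $\Gamma_\alpha$ is orthogonal on $U$ to each $g_{ij'}$ with $j'\ne j$. Also by (4.4), the correction term is orthogonal to $g_{ij}$. Hence
$$\int_U\Gamma_\alpha\cdot\mathcal S\varphi\,dY=\int\psi_\alpha\varphi_a\,dz\quad\text{for all }\varphi.$$
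Jensen's inequality gives $\sum_\alpha|\Gamma_\alpha|^2\le Ch^{-D_a}$.

Using the remaining $M'\ge M/3$ trajectories, set
$$\hat c_\alpha=\int\psi_\alpha\tilde\phi_a\,dz+\frac1{M'}\sum_m\Big(\frac{\mathbf 1_U}{p}\,\Gamma_\alpha\cdot\mathcal S(\phi-\tilde\phi)\Big)\big(Y^{(m)}(0)\big).$$
Given $\tilde\phi$, its mean is $\int\psi_\alpha\phi_a$. The conditional variances sum to at most $Ch^{-D_a}\mathcal Q_{\bar\varrho/2}(\tilde\phi-\phi)/M$. Thus $\sum_\alpha\hat c_\alpha\psi_\alpha$ has mean squared error on $Z'$ at most
$$C\big(h^{2s_a}+h^{-D_a}M^{-1-2\gamma}\big).$$
Choose $h^{2s_a+D_a}\asymp M^{-1-2\gamma}$, and cover $\Omega$ by finitely many such cubes. ∎

## 6. Applications

In the anticipation dynamics of [18], as formulated in [1], the energy kernel depends on $(r,\,x_{ij}\cdot v_{ij})$ and the alignment kernel on $r$. These features are isotropic and symmetric. Take bounded Lipschitz kernels in these variables, $d=2$, and independent initial states uniform on a box. The setting is then reciprocal. Under coercivity, (1.1) gives the joint squared error $(\log M/M)^{1/2}$.

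For comparison, consider one predator driven by at least $50$ prey through kernels in the same variables. The conditional density of $(r,\,x_{ij}\cdot v_{ij})$ is at most $Cr^{d-2}$, so Theorem 8 applies with $\gamma=1/2$.

Our results give the following squared errors on compact subsets of the explored regions.

| System | $\phi^E$ | $\phi^A$ |
|---|---|---|
| Anticipation dynamics, $L=1$ | $M^{-1}$ | $M^{-2}$ |
| Anticipation dynamics, $L\ge M$ | $M^{-2}$ | $O(M^{-4})$ |
| Kernels acting on the predator, $L=1$ | $M^{-1}$ | $M^{-4/3}$ |

Every entry except $O(M^{-4})$ is the exact minimax order.

Theorem 6(e) applies to systems in which each agent has its own type, there is no external force, and the features are common symmetric functions of the relative state. With common $s$ and $D\ge2$, and under the conditions of parts (a) and (d), their minimax rate is (1.2) for all $M$ and $L$.

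## 7. Conclusion and further directions

Energy and alignment kernels can be recovered separately from exact trajectory data, without assuming coercivity. In (1.2), additional observation times are as useful as additional trajectories until $L$ reaches $M^{1/(D-1)}$, and bring no further gain in order beyond that point. Reciprocity prevents a complex kernel from slowing the recovery of a simpler one.

Three questions remain open here. We have no lower bound matching (1.2) for $1<L\ll M^{1/(D-1)}$ outside Theorem 6(e), because the observed states then depend nonlinearly on the kernels. We do not know the exact analogue of (1.3) for $L\ge2$. Finally, we have not tracked the dependence of the constants on $N$.

## Appendix A. Lower bounds

Divide a fixed cube in $\Omega$ into $\nu\asymp h^{-D_a}$ cubes $Q_\alpha$ of side $h\le1$. Let $\omega_\alpha$ be a rescaled copy of a fixed smooth bump, supported in the interior of $Q_\alpha$, of height $c_0h^{s_a}$. Put
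$$\phi_a=\sum_\alpha\theta_\alpha\omega_\alpha,$$
with independent $\theta_\alpha$ of density $\cos^2(\pi t/2)$ on $[-1,1]$. All other kernels are zero unless specified. For small $c_0$, all the families below lie in $\mathcal K$.

Projecting an estimator onto the $\omega_\alpha$ and clipping gives estimates $\hat\theta_\alpha\in[-1,1]$ with
$$\mathbb E\|\hat\phi_a-\phi_a\|^2_{L^2(\Omega)}\ge ch^{2s_a}\mathsf B,\qquad \mathsf B=\frac1\nu\sum_\alpha\mathbb E(\hat\theta_\alpha-\theta_\alpha)^2.$$
It therefore suffices to show that $\mathsf B\ge c$ at the appropriate $h$.

We use a variant of the van Trees inequality [19].

**Lemma 9.** *Let $\theta$ have countably many independent coordinates with the density above. Let $\mathbf u\ne0$ have finite support. If a bounded $\hat\theta_\alpha(\theta)$ is constant along lines parallel to $\mathbf u$, then*
$$\mathbb E(\hat\theta_\alpha-\theta_\alpha)^2\ge\frac{\mathbf u_\alpha^2}{\pi^2|\mathbf u|^2}.$$

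**Proof.** Condition on the coordinates outside the support of $\mathbf u$, and let $\mathsf p$ be the density of the others. Integration along lines gives $\int(\hat\theta_\alpha-\theta_\alpha)\,\partial_{\mathbf u}\mathsf p=\mathbf u_\alpha$. Also $\int(\partial_{\mathbf u}\mathsf p)^2/\mathsf p=\pi^2|\mathbf u|^2$. Apply the Cauchy–Schwarz inequality. ∎

### A.1 Proof of Theorem 6(c)–(e)

*Parts (c) and (d).* Let $\mathcal E_\alpha$ be the event that no feature $z_a(y_i^{(m)}(t),y_j^{(m)}(t))$ of a pair of $a$ lies in $Q_\alpha$. Here $t=0$ in (c), and $t$ ranges over $[0,T]$ in (d).

On $\mathcal E_\alpha$, changing $\theta_\alpha$ changes neither these features nor the data. In (d) this follows from uniqueness of solutions. So $\mathcal E_\alpha$ is independent of $\theta_\alpha$, and
$$\mathbb E(\hat\theta_\alpha-\theta_\alpha)^2\ge\mathrm{Var}(\theta_\alpha)\,\mathbb P(\mathcal E_\alpha).$$

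In (c), at most $CM$ cubes are visited. In (d), the feature curves have uniformly bounded expected length, by Grönwall's inequality. A curve of length $\lambda$ meets at most $C(1+\lambda/h)$ cubes, so on average at most $CM/h$ cubes are visited.

Take $h$ to be a small multiple of $M^{-1/D_a}$ in (c), and of $M^{-1/(D_a-1)}$ in (d). Then $\sum_\alpha\mathbb P(\mathcal E_\alpha)\ge\nu/2$, so $\mathsf B\ge c$.

*Part (e).* Label the two agents $1$ and $2$, and set $\phi_{a'}=-(m_2/m_1)\phi_a$. The two agents then have equal accelerations. So $y_2-y_1$ evolves freely and does not depend on $\theta$.

For fixed initial conditions, the data are therefore an affine function of $\theta$ of rank at most $2nML$. Let $\Pi$ be the orthogonal projection onto the null space of its linear part. Apply Lemma 9 with $\mathbf u$ equal to column $\alpha$ of $\Pi$, whenever that column is nonzero. This gives
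$$\mathsf B\ge\frac{\mathbb E\,\mathrm{tr}\,\Pi}{\pi^2\nu}\ge\frac{\nu-2nML}{\pi^2\nu}.$$
Take $h$ to be a small multiple of $(ML)^{-1/D_a}$. ∎

### A.2 Proof of Theorem 8(b)

If $b=a$, this is Theorem 6(c). Otherwise we hide changes in $\phi_a$ by changes in $\phi_b$.

*The prior.* Let $\delta=M^{-1/D_b}$. Let $\chi$ be smooth, equal to $1$ on $[0,1]^{D_b}$ and supported in $[-1,2]^{D_b}$. With further independent coefficients of the same law, put
$$\phi_b(z)=c_0\delta^{s_b}\sum_{q\ge0}2^{-q(s_b+1)}\sum_{\iota\in\mathbb Z^{D_b}}\theta_{q,\iota}\,\chi(2^qz/\delta-\iota).$$
Level $q$ has $C^{s_b}$ norm at most $Cc_02^{-q}$, so $\phi_b$ is admissible. Only the forces $f_1^{(m)}$ on agent $1$ depend on the coefficients.

*Directions that leave the data unchanged.* Fix the initial conditions, and consider the points $\zeta_{mj}=z_b(y_1^{(m)},y_j^{(m)})$ for $j\in C_{k'}$. They are almost surely distinct. Let $d_{mj}$ be the maximum-norm distance from $\zeta_{mj}$ to the nearest other point, and put $t_{mj}=\min\{1,d_{mj}/\delta\}$.

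The least $q\ge0$ with $2^{1-q}\delta<d_{mj}$ satisfies $2^{-q}\ge t_{mj}/4$. Some bump at that level equals $1$ at $\zeta_{mj}$ and vanishes at all the other points. A unit change in its coefficient therefore affects only $f_1^{(m)}$. It adds $\lambda_{mj}w_{mj}$ to that force, where $w_{mj}$ is $x_{1j}^{(m)}$ or $v_{1j}^{(m)}$ and
$$\lambda_{mj}\ge c\,\delta^{s_b}t_{mj}^{s_b+1}.$$

Form $g=\lfloor N_{k'}/d\rfloor$ disjoint groups of $d$ agents in $C_{k'}$, and define
$$T_m=\max_{\text{groups }\mathcal G}\ \min\Big\{\big|\det(w_{mj})_{j\in\mathcal G}\big|,\ \min_{j\in\mathcal G}t_{mj}\Big\}.$$
The $w_{mj}$ are bounded. Using the best group, any change $e\in\mathbb R^d$ in $f_1^{(m)}$ can thus be cancelled by a change of coefficients of norm at most $C|e|\delta^{-s_b}T_m^{-s_b-2}$. Different $m$ use different coefficients.

A unit change in $\theta_\alpha$ changes $f_1^{(m)}$ by a vector $e_{\alpha m}$, and $\sum_\alpha|e_{\alpha m}|^2\le Ch^{2s_a}$. Cancelling these changes gives finitely supported directions $\mathbf u^\alpha$, with $\mathbf u^\alpha_\alpha=1$, that leave the data unchanged. They satisfy
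$$\sum_\alpha|\mathbf u^\alpha|^2\le\nu+Ch^{2s_a}\delta^{-2s_b}\sum_mT_m^{-2s_b-4}.\tag{A.1}$$

*A tail bound.* We claim that
$$\mathbb P(T_m<t)\le Ct^{g/(2d)},\qquad 0<t\le1.\tag{A.2}$$
Condition on $y_1^{(m)}$ and on all other trajectories. If $T_m<t$, then at least $g/2$ groups have a determinant smaller than $t$ in absolute value, or at least $g/2$ indices satisfy $t_{mj}<t$.

A determinant smaller than $t$ forces some column to lie within $t^{1/d}$ of the span of the preceding ones. This has probability at most $Ct^{1/d}$. The groups are independent, so the first alternative has probability at most $Ct^{g/(2d)}$.

For the second alternative, list the points of the other trajectories first, and then the $\zeta_{mj}$ in increasing order of $j$. Call $j$ *close* if $\zeta_{mj}$ is within $2t\delta$ of an earlier point. Given the earlier points, this has probability at most $CM(t\delta)^{D_b}\le Ct$.

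If $t_{mj}<t$ and $j$ is not close, then the nearest neighbor of $\zeta_{mj}$ comes later and is close. Two indices that are not close cannot share this neighbor, since their points would be within $2t\delta$ of each other. The second alternative therefore yields at least $g/4$ close indices. Its probability is at most $Ct^{g/4}$, and (A.2) follows because $d\ge2$.

*Conclusion.* Since $g>4d(s_b+2)$, the bound (A.2) gives $\mathbb ET_m^{-2s_b-4}\le C$. Choose
$$h^{2s_a+D_a}\asymp\delta^{2s_b}/M=M^{-1-2\gamma}.$$
Then (A.1) gives $\mathbb E\sum_\alpha|\mathbf u^\alpha|^2\le C\nu$. Apply Lemma 9 conditionally on the initial conditions, and then Jensen's inequality:
$$\mathsf B\ge\frac1{\pi^2\nu}\sum_\alpha\mathbb E|\mathbf u^\alpha|^{-2}\ge\frac{\nu}{\pi^2\,\mathbb E\sum_\alpha|\mathbf u^\alpha|^2}\ge c.\qquad∎$$

## Appendix B. Proof of Proposition 7

Enclose the boxes in finite unions of unit dyadic cubes. On these sets let $V_q$ be the piecewise polynomial spaces of Section 5.1, for all energy and alignment kernels, with $\epsilon=2^{-q}$. They are nested. Let $P_q$ be the projections, put $P_{-1}=0$, and choose $J$ with $2^J\asymp M^{\gamma_0}$.

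Give $\bigoplus_{q\le J}V_q$ the norm $\|\boldsymbol\psi\|_*^2=\sum_q4^q\|\psi_q\|^2$. Its dimension is at most $CM$. By (5.1) and the Cauchy–Schwarz inequality,
$$\Big\|\sum_q\psi_q\Big\|_\infty^2\le C\sum_{q\le J}2^{q(1/\gamma_0-2)}\,\|\boldsymbol\psi\|_*^2.$$
Relative velocities are bounded, and so are distances on the supports. Hence the contribution of one trajectory to the empirical version of $\mathcal Q(\sum_q\psi_q)$ is a quadratic form of norm at most
$$\Lambda=C\log M\cdot\max\{1,M^{1-2\gamma_0}\}.$$

Let $\varphi=\hat\phi^{EA}-\phi^{EA}$ and $\psi_q=(P_q-P_{q-1})\varphi$. By (5.1), $\|\boldsymbol\psi\|_*^2\le C\log M$ and $\|\varphi-P_J\varphi\|_\infty\le C2^{-J}$. The forces generated by $\varphi$ vanish on the data. So Lemma 5, with $u=2\log M$, gives
$$\mathcal Q(\varphi)\le C4^{-J}+\frac{C\Lambda(\log M)^2}{M}\le C(\log M)^3M^{-\min\{1,2\gamma_0\}}$$
outside an event of probability at most $C/M$. On that event, $\mathcal Q(\varphi)\le C$. Finally $\varphi/2\in\mathcal H$, so the coercivity condition applies to $\varphi$. ∎

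## References

1. J. Miller, S. Tang, M. Zhong, M. Maggioni. Learning theory for inferring interaction kernels in second-order interacting agent systems. arXiv:2010.03729.
2. F. Lu, M. Zhong, S. Tang, M. Maggioni. Nonparametric inference of interaction laws in systems of agents from trajectory data. *Proc. Natl. Acad. Sci. USA*, 2019.
3. F. Lu, M. Maggioni, S. Tang. Learning interaction kernels in heterogeneous systems of agents from multiple trajectories. *J. Mach. Learn. Res.*, 2021.
4. X. Wang, I. Seroussi, F. Lu. Optimal minimax rate of learning nonlocal interaction kernels. arXiv:2311.16852.
5. J. Feng, C. Kulick, S. Tang. Data-driven model selections of second-order particle dynamics via integrating Gaussian processes with low-dimensional interacting structures. arXiv:2311.00902.
6. J. Feng, C. Kulick, S. Tang. Data-driven learning of interaction laws in multispecies particle systems with Gaussian processes. arXiv:2511.02053.
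7. M. Kohler, A. Krzyżak. Optimal global rates of convergence for interpolation problems with random design. *Statist. Probab. Lett.*, 2013.
8. D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 2024.
9. C. Schötz. Nonparametric estimation of ordinary differential equations: snake and stubble. arXiv:2407.14989.
10. C. Schötz, M. Siebel. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.
11. J. Horowitz, J. Klemelä, E. Mammen. Optimal estimation in additive regression models. *Bernoulli*, 2006.
12. D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.*, 2019.
13. T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.
14. J. Nitsche, A. Schatz. Interior estimates for Ritz–Galerkin methods. *Math. Comp.*, 1974.
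15. D. Gottlieb. A certain class of incidence matrices. *Proc. Amer. Math. Soc.*, 1966.
16. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
17. N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *Adv. Neural Inf. Process. Syst.*, 2010.
18. R. Shu, E. Tadmor. Anticipation breeds alignment. *Arch. Ration. Mech. Anal.*, 2021.
19. R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
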